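\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\hr}{\mathcal H}
\newcommand{\kr}{\mathcal K}
\newcommand{\cn}{\mathcal N}
\newcommand{\cm}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\crr}{\mathcal R}
\newcommand{\bo}{\mathcal B}
\newcommand{\ch}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\fri}{\mathfrak I}
\newcommand{\cc}{\mathbb C}
\newcommand{\zz}{\mathbb Z}
\newcommand{\idn}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Arbitrarily small error without zero error:\\
zero-error capacities on the boundary of the set of quantum channels}
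\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical discrete memoryless channel admits superexponentially small error probabilities only at rates up to its zero-error capacity. We show that no decay rate of the error forces a quantum channel to have positive zero-error capacity. Fix $n\ge24$ and the input dimension $4n+24$. For every sequence $\eta_l>0$ there is a channel that cannot transmit one bit without error at any block length, and yet transmits quantum information at asymptotic rate $\log n$ with error at most $\eta_l$ at every large block length $l$. An explicit channel with Gaussian rational Kraus operators and vanishing zero-error capacity attains error $l^{-\Omega(l)}$ at all rates below $\log n$.

The same family contains a real-analytic curve along which the zero-error quantum capacity is $\log n$ at rational parameters and $0$ at irrational ones. It follows from the construction that neither the classical nor the quantum zero-error capacity is a pointwise limit of continuous functions of the channel. They also cannot be expressed as deterministic capacities of a finite arbitrarily varying quantum channel that depends continuously on the parameter of the curve.
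\end{abstract}

\tableofcontents

\section{Introduction}
A code that must never fail depends only on which errors are possible, and not on how likely they are. Ahlswede, Bjelakovi\'c, Boche and N\"otzel \cite{abbn} gave this observation a geometric form in their study of arbitrarily varying quantum channels (AVQCs). They proved that the zero-error capacities vanish in the relative interior of the set of channels and are constant on the relative interior of each face. In this sense the capacities are step functions.

Their argument is short. If $\cn=\lambda\cm+(1-\lambda)\cm'$, then the error of a code of length $l$ for $\cm$ is at most $\lambda^{-l}$ times its error for $\cn$. Notice that it does not require the error to be zero. Any error that decays faster than every exponential survives the factor $\lambda^{-l}$. Hence a second capacity is attached to each face: the largest rate $Q_\infty$ achievable with superexponentially small error. This suggests two questions.
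\begin{quote}
Is $Q_\infty$ just the zero-error capacity? And how regularly do the steps vary from one face to another?
\end{quote}
For classical channels both are easy. A deterministic code that can fail does so with probability at least $c^l$, and there are only finitely many faces. We show that quantum channels of one fixed dimension behave very differently.

{\bf First}, the zero-error classical capacity $C_0$, and with it the zero-error quantum capacity $Q_0$, can vanish while $Q_\infty$ is within three qubits of the logarithm of the input dimension. This happens for an explicit channel. If the channel may depend on a prescribed positive sequence, then the error can be made eventually smaller than that sequence.

{\bf Second}, the restriction of $Q_0$ to an analytic curve of channels of constant Kraus rank can be a multiple of the Dirichlet function.

The proofs use two notions of size for the same numbers. Our channels have parameters $t_1,t_2,t_3$. When a monomial in them is very close to $-1$ in the ordinary absolute value, a qubit can be sent almost perfectly. When all $t_i$ are small for some non-archimedean valuation, no bit can be sent perfectly. The two conditions can hold together.

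\subsection{Related Work}
For classical channels, the relation between the zero-error capacity and the reliability function is treated in \cite{sgb}. Ahlswede \cite{ahlswede-note} identified the zero-error capacity with the maximal-error capacity of an arbitrarily varying channel. One inequality of this correspondence holds for quantum channels \cite[Section 10.2]{abbn}; see also \cite{bbjn}. For adaptive discrimination of two quantum channels, Yu and Zhou \cite{yu-zhou} proved that superexponentially small error does imply zero error at a finite length. Dalai, Girardi and Lami \cite{dgl} separated zero-error list decoding from the rate at which the sphere-packing \emph{bound} diverges. We know of no earlier finite-dimensional channel whose actual error exponent is infinite above its zero-error capacity.

Zero-error codes are governed by a space of matrices attached to the channel \cite{duan,dsw}. The superactivation theorems of Cubitt, Chen and Harrow \cite{cch} and of Cubitt and Smith \cite{cs} control all its tensor powers by a genericity argument. That would not suffice here, since we must certify particular parameters, among them rational ones.

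The closest construction is Shirokov's family $\Phi_\theta$ \cite{shirokov}, which has $Q_0(\Phi_0)=0$ and $Q_0(\Phi_{\pi/m})\ge1/m$. We take from it the idea of accumulating a parameter on a GHZ-type code. For $\theta\ne0$, his argument excludes codes only up to a block length of order $1/|\theta|$. Our matrix spaces resemble examples of Davidson, Marcoux and Radjavi \cite{dmr}, and we arrange them in blocks as Shirokov and Shulman do \cite{ss}. The passage from one qubit to a high rate adapts Duan's channels that are activated by a noiseless qubit \cite{duan}. What we add is a criterion valid at all block lengths (Theorem \ref{thm:zero}), together with approximate codes for parameters that satisfy it.

\subsection{Outline}
Section \ref{sec:notation} fixes notation and Section \ref{sec:main} states the results. The channels are defined in Section \ref{sec:family}. Section \ref{sec:converse} contains the upper bounds. Codes are constructed in Section \ref{sec:codes}, and the parameters are chosen in Section \ref{sec:parameters}. Section \ref{sec:applications} draws consequences for capacity formulas and for AVQCs.

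\section{Notation and conventions}\label{sec:notation}
Hilbert spaces are complex and finite-dimensional, and $\log$ has base two. We write $\bo(\hr)$ for the operators on $\hr$, $\ch(\hr,\kr)$ for the channels from $\bo(\hr)$ to $\bo(\kr)$, and $\ri F$ for the relative interior of a convex set $F$. Standard basis vectors are denoted by $e_i$ and matrix units by $E_{i,j}$.

A linear space $L$ of operators between two Hilbert spaces is \emph{transitive} if for all nonzero vectors $x,y$ there is $X\in L$ with $\langle x,Xy\rangle\ne0$. We put $L^*=\{X^*:X\in L\}$. For a channel with Kraus operators $K_\omega$ let
\[
S(\cn)=\operatorname{span}\{K_\omega^*K_{\omega'}\}.
\]
Two pure inputs $x,y$ have orthogonal outputs exactly when $\langle x,Xy\rangle=0$ for all $X\in S(\cn)$. Therefore $l$ uses of $\cn$ can transmit a bit without error if and only if $S(\cn)^{\otimes l}$ is not transitive \cite{duan,ss}. In particular, the zero-error classical capacity $C_0(\cn)$ vanishes if and only if all these powers are transitive.

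\section{Basic definitions and main results}\label{sec:main}
For $\Lambda\in\ch(\cc^k,\cc^k)$ put
\[
\err(\Lambda)=\max_\phi\big(1-\langle\phi,(\Lambda\otimes\id)(|\phi\rangle\langle\phi|)\phi\rangle\big),
\]
where $\phi$ ranges over unit vectors of $\cc^k$ together with an arbitrary reference system. This quantity bounds the error in entanglement transmission, in strong subspace transmission, and in the transmission of $k$ messages.

\begin{definition}
For $\cn\in\ch(\hr,\kr)$ let
\[
\eps(l,k,\cn)=\min_{\cP,\crr}\err(\crr\circ\cn^{\otimes l}\circ\cP),
\]
with $\cP\in\ch(\cc^k,\hr^{\otimes l})$ and $\crr\in\ch(\kr^{\otimes l},\cc^k)$. Define
\begin{align*}
Q_0(\cn)&=\lim_{l\to\infty}\tfrac1l\log\max\{k:\eps(l,k,\cn)=0\},\\
Q_\infty(\cn)&=\sup\Big\{R\ge0:\lim_{l\to\infty}\tfrac1l\log\eps(l,\lceil2^{lR}\rceil,\cn)=-\infty\Big\}.
\end{align*}
\end{definition}
Restricting a code to a subspace shows that $\eps(l,k,\cn)$ is nondecreasing in $k$. We have $Q_0\le Q_\infty$ and $Q_0\le C_0$.

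From now on we fix an integer $n\ge24$ and let $\hr=\cc^{4n+24}$, so that $\log n\ge\log\dim\hr-\log5$. The output space $\kr$, specified in Section \ref{sec:family}, depends only on $n$.

\begin{theorem}\label{thm:any}
For every sequence $(\eta_l)$ of positive numbers there is $\cn\in\ch(\hr,\kr)$ with $C_0(\cn)=0$ and
\[
\eps\big(l,n^{l-\lfloor\sqrt l\rfloor},\cn\big)\le\eta_l\qquad\text{for all sufficiently large }l.
\]
\end{theorem}

\begin{theorem}\label{thm:explicit}
There is an explicit channel $\cn$ with input space $\hr$ and Kraus operators over $\mathbb Q(\mathrm i)$ such that $C_0(\cn)=0$ and $Q_\infty(\cn)=\log n$. If $0<R<\log n$ and $0<\gamma<\frac12(1-R/\log n)$, then
\[
\eps(l,\lceil2^{lR}\rceil,\cn)\le l^{-\gamma l}\qquad\text{for all sufficiently large }l.
\]
\end{theorem}

\begin{theorem}\label{thm:curve}
There is an explicit real-analytic curve $(\cn_x)_{0<x<1}$ in $\ch(\hr,\kr)$, of constant Kraus rank, with the following properties.
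\begin{enumerate}
\item If $x$ is rational, then $Q_0(\cn_x)=\log n$.
\item If $2^x$ is transcendental, then $C_0(\cn_x)=Q_0(\cn_x)=0$.
\item For all $x$ in a dense $G_\delta$ set, $C_0(\cn_x)=0$ and $Q_\infty(\cn_x)=\log n$.
\item There is an analytic bijection $\varphi$ of $(0,1)$ such that $Q_0(\cn_{\varphi(y)})$ is $\log n$ for rational $y$ and $0$ for irrational $y$.
\end{enumerate}
\end{theorem}

The proofs are completed in Section \ref{sec:parameters}. We add two remarks.

1. The channel in Theorem \ref{thm:any} has to depend on $(\eta_l)$, because $C_0(\cn)=0$ implies $\eps(l,2,\cn)>0$ for every $l$. Its dimensions do not depend on $(\eta_l)$.

2. The second statement of Theorem \ref{thm:curve} covers all but countably many $x$. By the Gelfond--Schneider theorem it covers every algebraic irrational $x$.

\section{A family of channels}\label{sec:family}
Let $T$ be a real upper triangular $3\times3$ matrix with diagonal entries $t_1,t_2,t_3$. Write operators on $\cc^4\otimes\cc^3$ as block matrices $B=(B_{i,j})_{i,j\in\zz_4}$, and let $L(T)$ be the space of those satisfying
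\begin{equation}\label{eq:L}
B_{i-1,i+1}=B_{i,i}T,\qquad B_{i+1,i}=B_{i,i+1}T\qquad(i\in\zz_4).
\end{equation}
The eight blocks $B_{i,i},B_{i,i+1}$ are free and determine the other eight. For a number $t$, the same equations define a space $L(t)$ of $4\times4$ matrices.

Decompose $\hr=\hr_1\oplus\hr_2$ with $\hr_1=\cc^2\otimes\cc^4\otimes\cc^3$ and $\hr_2=\cc^2\otimes\cc^{2n}$. In block form with respect to the first factor $\cc^2$, set
\begin{align*}
S_1(T)&=\left\{\begin{pmatrix}D&B\\C^*&D\end{pmatrix}:D\in\bo(\cc^4\otimes\cc^3),\ B,C\in L(T)\right\},\\
S_2&=\left\{\begin{pmatrix}\lambda\idn+D&B\\C&\lambda\idn-D\end{pmatrix}:\lambda\in\cc,\ B,C,D\in\bo(\cc^{2n})\right\}.
\end{align*}
Let $S_T\subset\bo(\hr)$ consist of all operators whose compressions to $\hr_1$ and $\hr_2$ lie in $S_1(T)$ and $S_2$, respectively. This space contains $\idn$ and is closed under adjoints. The part $\hr_1$ will carry one qubit, and $\hr_2$ will use that qubit to carry many more.

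Let $\Pi_0$ be the projection onto $\hr_1$. Writing $\hr_2=\cc^2\otimes\cc^2\otimes\cc^n$, let $\Pi_1,\dots,\Pi_4$ be the four Bell projections tensored with $\idn_{\cc^n}$. Their partial traces over the first factor are scalar, so they lie in $S_2$. Thus $\Pi_0,\dots,\Pi_4$ belong to $S_T$, sum to $\idn$, and have rank at most $n$.

Inserting matrix units for the free blocks, and adding the identity of $\hr_2$, gives a spanning family of $S_T$ that is affine in $T$. Replace each member $X$ by $X+X^*$ and $\mathrm i(X-X^*)$, and call the resulting Hermitian operators $H_1,\dots,H_r$. The operators $A_j=H_j/(1+\tr H_j^2)$ have norm at most $1/2$. Let $(P_\omega)$ be the POVM with the $2r+5$ elements
\[
\tfrac12\Pi_c\quad(0\le c\le4),\qquad\tfrac1{4r}(\idn\pm A_j)\quad(1\le j\le r).
\]
It spans $S_T$ and satisfies
\begin{equation}\label{eq:norms}
\sum_\omega\|P_\omega\|\le\tfrac52+\tfrac34<4.
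\end{equation}
As in \cite{duan}, the channel performs this measurement and reports the outcome:
\[
\cn_T(\rho)=\sum_\omega\sqrt{P_\omega}\,\rho\sqrt{P_\omega}\otimes|e_\omega\rangle\langle e_\omega|,\qquad\kr=\hr\otimes\cc^{2r+5}.
\]
Then $S(\cn_T)=S_T$, and the Kraus rank is $2r+5$. The $P_\omega$ that depend on $T$ are positive definite, so $T\mapsto\cn_T$ is real-analytic and semialgebraic. Separating the outcomes of the first kind from the others gives a decomposition into channels,
\begin{equation}\label{eq:mixture}
\cn_T=\tfrac12\cm+\tfrac12\cm_T',\qquad\cm(\rho)=\sum_{c=0}^4\Pi_c\rho\Pi_c\otimes|e_c\rangle\langle e_c|.
\end{equation}

\section{Proof of the converse parts}\label{sec:converse}
\subsection{A bound on the rate}
\begin{lemma}\label{lem:upper}
For all $T,l,k$ we have $\eps(l,k,\cn_T)\ge2^{-l}(1-n^l/k)$. Hence $Q_\infty(\cn_T)\le\log n$.
\end{lemma}
\begin{proof}
For any code, $\crr\circ\cm^{\otimes l}\circ\cP$ has Kraus operators $K$ of rank at most $n^l$. Its fidelity on a maximally entangled input is therefore
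\[
k^{-2}\sum_K|\tr K|^2\le k^{-2}n^l\sum_K\tr K^*K=n^l/k.
\]
The error on a fixed input is affine and nonnegative on channels. By \eqref{eq:mixture}, $\cn_T^{\otimes l}$ is a mixture in which $\cm^{\otimes l}$ has weight $2^{-l}$.
\end{proof}

\subsection{A zero-capacity condition}
\begin{definition}
The matrix $T$ is \emph{admissible} if $t_1t_2t_3\ne0$ and no polynomial with integer coefficients and constant term $1$ vanishes at $(t_1,t_2,t_3)$.
\end{definition}

\begin{theorem}\label{thm:zero}
If $T$ is admissible, then $C_0(\cn_T)=0$.
\end{theorem}

We need two lemmas. Recall that a valuation of $\cc$ is a map $v:\cc\to\Gamma\cup\{\infty\}$, with $\Gamma$ a totally ordered abelian group, such that $v^{-1}(\infty)=\{0\}$ and
\[
v(ab)=v(a)+v(b),\qquad v(a+b)\ge\min\{v(a),v(b)\}.
\]
In a vanishing finite sum with a nonzero term, the least valuation is attained at least twice. Chevalley's extension theorem \cite[Theorem 3.1.1]{ep} states that, given a subring of a field and a prime ideal of that subring, the field has a valuation that is nonnegative on the subring and positive on the ideal.

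\begin{lemma}\label{lem:valuation}
Let $T$ be admissible and $\tau_1,\dots,\tau_m\in\{t_1,t_2,t_3\}$. Then $L(\tau_1)\otimes\dots\otimes L(\tau_m)$ is transitive.
\end{lemma}
\begin{proof}
By admissibility, $t_1,t_2,t_3$ generate a proper ideal of the ring $\zz[t_1,t_2,t_3]\subset\cc$. It lies in a maximal ideal. So there is a valuation $v$ of $\cc$ with $0<v(t_i)<\infty$ for all $i$.

The sixteen positions of a $4\times4$ matrix split into the eight pairs
\[
\{(i,i),(i-1,i+1)\},\qquad\{(i,i+1),(i+1,i)\}\qquad(i\in\zz_4).
\]
Let $\sigma$ exchange the two positions in each pair. Put $h(i,j)=0$ if $j-i\in\{0,1\}$ in $\zz_4$, and $h(i,j)=1$ otherwise. For every position $z$, the matrix $t^{h(z)}E_z+t^{h(\sigma z)}E_{\sigma z}$ belongs to $L(t)$. Inspecting the two kinds of pairs shows that, whenever $\sigma(i,j)=(i',j')$,
\begin{equation}\label{eq:cross}
h(i,j)+h(i',j')=1,\qquad h(i,j')=h(i',j)=0.
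\end{equation}

Suppose that $x,y\ne0$ and $\langle x,Xy\rangle=0$ for every $X$ in the tensor product. For $I,J\in\zz_4^m$ set
\[
w(I,J)=\overline{x_I}\,y_J\prod_{u=1}^m\tau_u^{h(I_u,J_u)}.
\]
For $U\subset\{1,\dots,m\}$, let $\sigma_U$ apply $\sigma$ to $(I_u,J_u)$ for each $u\in U$. Taking for $X$ a tensor product of the two-term matrices above gives
\begin{equation}\label{eq:sum}
\sum_Uw(\sigma_U(I,J))=0\qquad\text{for all }I,J.
\end{equation}
Choose $(I,J)$ minimizing $v(w(I,J))$. The minimum $g$ is finite, since $w$ is not identically zero. By \eqref{eq:sum} there is $U\ne\emptyset$ such that $(I',J')=\sigma_U(I,J)$ also attains it. From \eqref{eq:cross} we obtain
\[
w(I,J)\,w(I',J')=w(I,J')\,w(I',J)\prod_{u\in U}\tau_u.
\]
The left side has valuation $2g$. The right side has valuation at least $2g+\sum_{u\in U}v(\tau_u)>2g$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:blocks}
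Let $L$ be a space of block matrices, with the block rows and the block columns each linearly ordered. For every block position $(i,j)$ let $L_{ij}$ be a matrix space with this property: each $X\in L_{ij}$ is the $(i,j)$ block of some $\tilde X\in L$ whose other blocks $(i',j')$ with $i'\le i$ and $j'\le j$ vanish. If $W$ is a matrix space and every $L_{ij}\otimes W$ is transitive, then $L\otimes W$ is transitive.
\end{lemma}
\begin{proof}
Given $x,y\ne0$, let $x_i$ and $y_j$ be their last nonzero block components. Choose $X\in L_{ij}$ and $Y\in W$ with $\langle x_i,(X\otimes Y)y_j\rangle\ne0$. This number equals $\langle x,(\tilde X\otimes Y)y\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
In the situation of Lemma \ref{lem:blocks}, say that $L$ \emph{reduces} to the spaces $L_{ij}$. We have the following reductions.
\begin{enumerate}
\item $S_T$ reduces to $S_1(T)$, $S_2$ and full matrix spaces, because its four blocks can be chosen independently.
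\item In $S_1(T)$ and $S_2$, order the two block rows and the two block columns oppositely. Then neither diagonal block precedes the other in both indices. Thus $S_1(T)$ reduces to $L(T)$, $L(T)^*$ and full matrix spaces. Taking $\lambda=0$, we see that $S_2$ reduces to full matrix spaces.
\item Split $L(T)$ into blocks along the factor $\cc^3$. If the eight free matrices in \eqref{eq:L} are multiples of $E_{a,b}$, the others are multiples of
\[
E_{a,b}T=t_bE_{a,b}+\sum_{c>b}T_{bc}E_{a,c}.
\]
So $L(T)$ reduces to the spaces $L(t_b)$, and by taking adjoints $L(T)^*$ reduces to the spaces $L(t_b)^*$. As $t_b$ is real, the relabelling $i\mapsto-i$ of $\zz_4$ turns $L(t_b)^*$ into $L(t_b)$.
\item A full matrix space reduces to $\cc$.
\end{enumerate}
Apply these reductions to each factor of $S_T^{\otimes l}$ in turn. What remains are products $L(\tau_1)\otimes\dots\otimes L(\tau_m)$ with $0\le m\le l$, which are transitive by Lemma \ref{lem:valuation}. Hence $S_T^{\otimes l}$ is transitive for every $l$.
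\end{proof}

\section{Achievability I: Construction of codes}\label{sec:codes}
The error of our codes is controlled by the continuous functions
\[
\delta_m(T)=\min_{\|f\|=1}\|(\idn+T^{\otimes m})f\|,\qquad\beta_m(T)=2\cdot4^m\delta_m(T),
\]
where $f$ ranges over $(\cc^3)^{\otimes m}$.

\begin{lemma}[One qubit]\label{lem:qubit}
For all $m,q\ge1$ we have $\eps(qm,2,\cn_T)\le\beta_m(T)^q$.
\end{lemma}
\begin{proof}
Let $f$ attain $\delta_m(T)$. After reordering tensor factors, define
\[
u_s=e_s^{\otimes m}\otimes\Big(\tfrac12\sum_{i\in\zz_4}e_i^{\otimes m}\Big)\otimes f\ \in\hr_1^{\otimes m}\qquad(s=0,1).
\]
Let $X=X_1\otimes\dots\otimes X_m$ with $X_a\in S_T$. The two diagonal blocks of an element of $S_1(T)$ agree, so $\langle u_0,Xu_0\rangle=\langle u_1,Xu_1\rangle$. Let $B^{(a)}\in L(T)$ be the upper right block of the compression of $X_a$ to $\hr_1$. By \eqref{eq:L},
\begin{align*}
\langle u_0,Xu_1\rangle
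&=\frac14\sum_{i,j\in\zz_4}\Big\langle f,\Big(\bigotimes_aB^{(a)}_{i,j}\Big)f\Big\rangle\\
&=\frac14\sum_{j-i\in\{0,1\}}\Big\langle f,\Big(\bigotimes_aB^{(a)}_{i,j}\Big)(\idn+T^{\otimes m})f\Big\rangle.
\end{align*}
The last sum has eight terms, whence
\begin{equation}\label{eq:off}
|\langle u_0,Xu_1\rangle|\le2\delta_m(T)\prod_a\|X_a\|.
\end{equation}

Encode by the isometry $Ve_s=u_s^{\otimes q}$. For a string $\omega$ of $qm$ outcomes let $P_\omega$ be the product of the corresponding POVM elements. We have shown that
\[
G_\omega:=V^*P_\omega V=\begin{pmatrix}p_\omega&b_\omega\\\overline{b_\omega}&p_\omega\end{pmatrix}.
\]
Here $\sum_\omega p_\omega=1$, and \eqref{eq:norms} and \eqref{eq:off} give $\sum_\omega|b_\omega|\le\beta_m(T)^q$.

By polar decomposition, $\sqrt{P_\omega}V=U_\omega\sqrt{G_\omega}$ with an isometry $U_\omega$. The receiver reads $\omega$ and undoes $U_\omega$. The resulting qubit channel has Kraus operators $\sqrt{G_\omega}$. Since the least eigenvalue of $G_\omega$ is $p_\omega-|b_\omega|$, its fidelity on any unit vector $\phi$ is
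\[
\sum_\omega\langle\phi,(\sqrt{G_\omega}\otimes\idn)\phi\rangle^2\ge\sum_\omega(p_\omega-|b_\omega|)\ge1-\beta_m(T)^q.\qedhere
\]
\end{proof}

As in Ahlswede's elimination technique \cite{ahlswede-elimination}, a short prefix now supplies a resource for the rest of the block. The resource is a single qubit. Each further channel use reproduces it exactly, so its error is incurred only once.

\begin{lemma}[From one qubit to rate $\log n$]\label{lem:amplify}
For all $m\ge1$ and $j\ge0$ we have $\eps(m+j,2n^j,\cn_T)\le\eps(m,2,\cn_T)$.
\end{lemma}
\begin{proof}
Define an isometry $W:\cc^{2n}\to\hr_2\otimes\cc^2$ by
\[
Wy=\tfrac1{\sqrt2}(e_0\otimes y\otimes e_0+e_1\otimes y\otimes e_1).
\]
If $X\in S_T$ has $\hr_2$-block as in the definition of $S_2$, then $W^*(X\otimes\idn)W=\lambda\idn$. So every $(\sqrt{P_\omega}\otimes\idn)W$ is a multiple of an isometry, which the receiver can undo. Thus $\cn_T\otimes\id_2$ transmits $\cc^{2n}=\cc^2\otimes\cc^n$ perfectly.

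Put $V_0=\idn_{\cc^2}$ and $V_{j+1}=(\idn_{\hr^{\otimes j}}\otimes W)(V_j\otimes\idn_{\cc^n})$. Then $V_j:\cc^{2n^j}\to\hr^{\otimes j}\otimes\cc^2$ is an isometry. Decoding the last channel use first, we find by induction a channel $\crr_j$ with
\[
\crr_j\circ(\cn_T^{\otimes j}\otimes\id_2)(V_j\rho V_j^*)=\rho\qquad\text{for all }\rho.
\]
Now replace $\id_2$ by the qubit channel $\Lambda$ obtained from an optimal code of length $m$. For a pure input with reference system, the state after $V_j$ is pure, and applying $\Lambda$ gives a state that has fidelity at least $1-\err(\Lambda)$ with it. The channel $\crr_j\circ(\cn_T^{\otimes j}\otimes\id_2)$ maps the first state back to the input and does not decrease fidelity.
\end{proof}

\begin{corollary}\label{cor:codes}
For $m,q\ge1$ and $l\ge qm$,
\begin{equation}\label{eq:code}
\eps(l,2n^{l-qm},\cn_T)\le\beta_m(T)^q.
\end{equation}
Moreover $Q_0(\cn_T)\in\{0,\log n\}$ for every $T$, and the value is $\log n$ if $\delta_m(T)=0$ for some $m$.
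\end{corollary}
\begin{proof}
The two lemmas give \eqref{eq:code}. If $Q_0(\cn_T)>0$, or if some $\delta_m(T)$ vanishes, then a qubit can be sent perfectly at some block length. Lemma \ref{lem:amplify} then gives $Q_0(\cn_T)\ge\log n$, and Lemma \ref{lem:upper} gives equality.
\end{proof}

\section{Achievability II: Choice of parameters}\label{sec:parameters}
\subsection{A prescribed error sequence}
We use two parameters that take turns in being close to a value at which a perfect code exists. This is the method by which Khintchine constructed singular vectors \cite{khintchine}.

\begin{proof}[Proof of Theorem \ref{thm:any}]
Let $T=\diag(-2,s,s')$ with $(s,s')\in(0,1)^2$. For positive integers $a,b$ with $a$ odd, call the lines $s=2^{-a/b}$ and $s'=2^{-a/b}$ \emph{resonant of order} $m=a+b$. On such a line $T^{\otimes m}$ has the eigenvalue $(-2)^a2^{-a}=-1$, so $\beta_m=0$. In each of the two directions, the resonant lines of order exceeding any given bound are dense.

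Enumerate the nonzero integer polynomials in two variables as $p_1,p_2,\dots$. We construct open rectangles $O_\nu$ with sides parallel to the axes, and resonant lines $\ell_\nu$ of order $m_\nu$ that meet $O_\nu$. Start with $O_1=(0,1)^2$ and any resonant line.

Given $O_\nu$ and $\ell_\nu$, choose a resonant line $\ell_{\nu+1}$ that is perpendicular to $\ell_\nu$, meets $O_\nu$, has order $m_{\nu+1}>m_\nu$, and on which $p_\nu$ is not identically zero. The last requirement excludes only finitely many lines. The two lines cross in $O_\nu$, at a point where $\beta_{m_\nu}=0$. Hence $\ell_{\nu+1}\cap O_\nu$ contains a nearby point at which
\begin{equation}\label{eq:nested}
p_\nu(s,s')\ne0,\qquad\beta_{m_\nu}(T)<\min\{\eta_l:l\le m_{\nu+1}^2\}.
\end{equation}
Let $O_{\nu+1}$ be a rectangle around this point whose closure lies in $O_\nu$ and satisfies \eqref{eq:nested} throughout.

By compactness there is a point $(s,s')$ in all the rectangles. Its coordinates are algebraically independent. If an integer polynomial $p$ vanishes at $(-2,s,s')$, then $p(-2,\cdot,\cdot)$ is identically zero. In particular $p(-2,0,0)=0$, so the constant term of $p$ is even. Thus $T$ is admissible, and $C_0(\cn_T)=0$ by Theorem \ref{thm:zero}.

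For $l\ge m_1^2$ choose $\nu$ with $m_\nu^2\le l<m_{\nu+1}^2$. Then \eqref{eq:code} with $q=1$ and \eqref{eq:nested} give $\eps(l,2n^{l-m_\nu},\cn_T)\le\eta_l$. Since $m_\nu\le\lfloor\sqrt l\rfloor$, the theorem follows.
\end{proof}

\subsection{A rational channel}
Here the approximate eigenvalue $-1$ comes from a Jordan block. Its tensor powers act like the translation of polynomials, and a truncated exponential series is almost an eigenvector of a translation.

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Take
\begin{equation}\label{eq:T}
T=\begin{pmatrix}2&2&0\\0&2&0\\0&0&2/5\end{pmatrix}.
\end{equation}
The value at $(2,2,2/5)$ of an integer polynomial with constant term $1$ is an odd integer divided by a power of $5$. So $T$ is admissible and $C_0(\cn_T)=0$.

Given $a\ge1$, choose the integer $b$ with $\mu:=2^a(2/5)^b\in[1,5/2)$. Then $0\le b\le a$. On the invariant subspace $\operatorname{span}(e_1,e_2)^{\otimes a}\otimes e_3^{\otimes b}$, the operator $T^{\otimes(a+b)}$ acts as $\mu J^{\otimes a}$, where $Je_1=e_1$ and $Je_2=e_1+e_2$.

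For $0\le j\le a$ let $s_j$ be the average of the product basis vectors with exactly $j$ factors $e_2$ and $a-j$ factors $e_1$. These vectors are orthogonal, $\|s_0\|=1$, $\|s_j\|\le1$, and
\[
J^{\otimes a}s_j=\sum_{i=0}^j\binom jis_i.
\]
Put $\alpha=\mathrm i\pi-\ln\mu$, so that $\exp\alpha=-1/\mu$ and $|\alpha|<4$. The vector $f=\sum_{j=0}^a\alpha^js_j/j!$ has norm at least one, and
\[
(J^{\otimes a}-\exp\alpha)f=-\sum_{i=0}^a\ \sum_{u>a-i}\frac{\alpha^{i+u}}{i!\,u!}\,s_i.
\]
Grouping the terms by $p=i+u$ bounds the norm of this vector by $\sum_{p>a}8^p/p!\le\exp(8)\,8^a/a!$. Since $\idn+\mu J^{\otimes a}=\mu(J^{\otimes a}-\exp\alpha)$ and $a+b\le2a$, we get
\[
\beta_{a+b}(T)\le5\exp(8)\,\frac{128^a}{a!}.
\]
Let $\gamma_0=\frac12(1-R/\log n)$ and $a=\lfloor\gamma_0l\rfloor$. Then $2n^{l-a-b}\ge\lceil2^{lR}\rceil$. By \eqref{eq:code} and Stirling's formula,
\[
\eps(l,\lceil2^{lR}\rceil,\cn_T)\le l^{-(\gamma_0-o(1))l}.
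\]
Together with Lemma \ref{lem:upper}, this gives $Q_\infty(\cn_T)=\log n$.

It remains to remove the square roots. Each $P_\omega$ has entries in $\mathbb Q(\mathrm i)$. Gaussian elimination writes it as $Y^*DY$ with $Y$ over $\mathbb Q(\mathrm i)$ and $D$ diagonal, rational and nonnegative. By Lagrange's four-square theorem each entry of $D$ is $|z|^2+|z'|^2$ with $z,z'\in\mathbb Q(\mathrm i)$. Thus $P_\omega=K_\omega^*K_\omega$ for some $K_\omega:\hr\to\hr\oplus\hr$ over $\mathbb Q(\mathrm i)$. Using $K_\omega$ in place of $\sqrt{P_\omega}$ changes the output only by an isometry depending on the reported outcome. This affects neither $\eps$ nor $C_0$.
\end{proof}

\subsection{An analytic curve}
\begin{proof}[Proof of Theorem \ref{thm:curve}]
Let $\cn_x=\cn_{T(x)}$ with $T(x)=\diag(-2,2,2^{-x})$.

\emph{1.} If $x=a/b$ with positive integers $a,b$, then $T(x)^{\otimes(a+b)}$ has the eigenvalue $(-2)\,2^{a-1}\,2^{-xb}=-1$. Apply Corollary \ref{cor:codes}.

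\emph{2.} If $2^x$ is transcendental and an integer polynomial $p$ vanishes at $(-2,2,2^{-x})$, then $p(-2,2,0)=0$. So its constant term is even, and Theorem \ref{thm:zero} applies.

\emph{3.} For each $\nu\ge1$ the set
\[
U_\nu=\{x:\beta_m(T(x))<2^{-\nu m}\text{ for some }m\}
\]
is open and contains the rationals. Let $x\in\bigcap_\nu U_\nu$, $0<R<\log n$ and $c=1-R/\log n$. For each $\nu$, use \eqref{eq:code} with the corresponding $m$ and $q=\lfloor cl/m\rfloor$. This gives
\[
\limsup_{l\to\infty}\tfrac1l\log\eps(l,\lceil2^{lR}\rceil,\cn_x)\le-\nu c.
\]
Hence $Q_\infty(\cn_x)=\log n$, in view of Lemma \ref{lem:upper}. Removing from $\bigcap_\nu U_\nu$ the countably many $x$ with $2^x$ algebraic leaves a dense $G_\delta$ set, by Baire's theorem.

\emph{4.} By the first two parts and Corollary \ref{cor:codes}, $Q_0(\cn_x)$ is $\log n$ on a countable dense set and $0$ elsewhere. Franklin's theorem \cite{franklin} states that any countable dense subset of $(0,1)$ is mapped onto any other by an analytic bijection of $(0,1)$. Apply it to the rationals and this set.
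\end{proof}

\section{Applications to capacity formulas and to AVQCs}\label{sec:applications}
\subsection{No regularized formula}
Discontinuity alone does not exclude a formula $\lim_l\frac1lf_l(\cn)$ with continuous $f_l$. Indeed, the zero-error capacity of classical channels is upper semicontinuous, and so is a limit of this kind.

\begin{corollary}
On $\ch(\hr,\kr)$, neither $C_0$ nor $Q_0$ is a pointwise limit of continuous functions, and neither has a semialgebraic positivity set. For every $l$, all but finitely many rational $x$ have the property that $l$ uses of $\cn_x$ cannot transmit a bit without error, although $Q_0(\cn_x)=\log n$.
\end{corollary}
\begin{proof}
A pointwise limit of continuous functions on an interval has a point of continuity. By Theorem \ref{thm:curve}, $x\mapsto C_0(\cn_x)$ and $x\mapsto Q_0(\cn_x)$ have none.

In the parameter $s=2^{-x}$ the curve is semialgebraic, and a countable semialgebraic set is finite. Each of the two capacities is positive on a countably infinite set of $s$, which proves the second claim. For fixed $l$, the set of $s$ for which $S_{T(x)}^{\otimes l}$ is not transitive is countable, and it is semialgebraic by the Tarski--Seidenberg theorem. Hence it is finite.
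\end{proof}
As $n$ can be arbitrarily large, the last statement confirms the conjecture of \cite{shirokov} that $Q_0$ is unbounded on the channels that have no zero-error qubit code of a given length.

\subsection{Faces and arbitrarily varying channels}
An AVQC $\fri$ is a set of channels from which an adversary selects one for each use. Following \cite{abbn}, we denote its entanglement transmission capacities with deterministic and with random codes by $\A_{\det}(\fri)$ and $\A_{\mathrm{random}}(\fri)$. Its deterministic capacity for messages under the maximal error criterion is $C_{\det,\max}(\fri)$. The following lemma is the argument of \cite[Section 10.2]{abbn} with the error kept track of.

\begin{lemma}
Let $F$ be a convex set of channels and $\cn\in\ri F$. Then $\A_{\det}(F)\ge Q_\infty(\cn)$, and $Q_\infty$ is constant on $\ri F$.
\end{lemma}
\begin{proof}
Since $F$ is bounded, there is $\lambda\in(0,1)$ such that every $\cm_1\in F$ admits a decomposition $\cn=\lambda\cm_1+(1-\lambda)\cm_2$ with $\cm_2\in F$. So any product of $l$ members of $F$ occurs in $\cn^{\otimes l}$ with weight $\lambda^l$. The error of a code on that product is at most $\lambda^{-l}$ times its error on $\cn^{\otimes l}$. This proves the first claim and shows $Q_\infty\ge Q_\infty(\cn)$ on $F$. The second claim follows by symmetry.
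\end{proof}

For a finite AVQC with uniform average $\cn_\fri$, this replaces the bound $\A_{\det}(\fri)\ge Q_0(\cn_\fri)$ of \cite{abbn} by $\A_{\det}(\fri)\ge Q_\infty(\cn_\fri)$. The improvement can be strict. For $\fri=\{\cm,\cm_T'\}$ from \eqref{eq:mixture}, with $T$ as in \eqref{eq:T}, the first bound is $0$. The second is $\log n$, which is the capacity by the proof of Lemma \ref{lem:upper}.

In Ahlswede's classical correspondence \cite{ahlswede-note}, the arbitrarily varying channel depends only on the support of the given channel. One could hope for a quantum version in which the AVQC varies continuously as long as the Kraus rank stays fixed. For finite AVQCs this is impossible. Let $D_\lozenge$ be the Hausdorff distance induced by the diamond norm.

\begin{corollary}
Let $(\fri_x)_{0<x<1}$ be finite AVQCs with fixed input and output spaces. Suppose that $x\mapsto\fri_x$ is $D_\lozenge$-continuous at some rational point. Then neither $\A_{\det}(\fri_x)$ nor $C_{\det,\max}(\fri_x)$ coincides, as a function of $x$, with $Q_0(\cn_x)$ or with $C_0(\cn_x)$.
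\end{corollary}
\begin{proof}
By Theorem \ref{thm:curve} it suffices to show that positivity of each AVQC capacity is an open condition; compare \cite{bn}.

By \cite[Section 8.2]{abbn}, $C_{\det,\max}(\fri)>0$ if and only if, at some block length, there are two inputs whose sets of possible outputs have disjoint convex hulls. These hulls are compact, so they remain disjoint under small changes of $\fri$.

Suppose that $\A_{\det}(\fri)>0$. Then $C_{\det,\max}(\fri)>0$, because entanglement transmission and strong subspace transmission have the same capacity \cite[Section 4]{abbn}. Moreover $\A_{\mathrm{random}}$ is $D_\lozenge$-continuous, by the capacity formula and the continuity estimate in \cite[Sections 3 and 5]{abbn}. So both $C_{\det,\max}$ and $\A_{\mathrm{random}}$ are positive near $\fri$. The dichotomy theorem of \cite{abbn} states that $\A_{\det}=\A_{\mathrm{random}}$ whenever the deterministic capacity for messages is positive. Hence $\A_{\det}>0$ near $\fri$.
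\end{proof}

\section{Conclusion}
Zero error and superexponentially small error both define capacities that are constant on the relative interiors of faces. For classical channels they agree. For quantum channels they can differ by almost the logarithm of the input dimension, and no faster prescribed decay removes the difference. The zero-error capacities can also be nowhere continuous along an analytic curve of channels.

Two questions remain open. We do not know how fast the error can decay for a \emph{rational} channel with $C_0=0$; Theorem \ref{thm:explicit} gives $l^{-\Omega(l)}$, while Theorem \ref{thm:any} uses transcendental parameters. We also do not know for exactly which algebraic parameters the products in Lemma \ref{lem:valuation} are all transitive. An answer would bear on whether the change of parameter in the last part of Theorem \ref{thm:curve} is needed.

\begin{thebibliography}{99}
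\bibitem{ahlswede-note} R. Ahlswede, ``A note on the existence of the weak capacity for channels with arbitrarily varying channel probability functions and its relation to Shannon's zero error capacity'', \emph{Ann. Math. Stat.} 41, 1027--1033 (1970).
\bibitem{ahlswede-elimination} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels'', \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 44, 159--175 (1978).
\bibitem{abbn} R. Ahlswede, I. Bjelakovi\'c, H. Boche, J. N\"otzel, ``Quantum capacity under adversarial quantum noise: arbitrarily varying quantum channels'', arXiv:1010.0418.
\bibitem{bbjn} I. Bjelakovi\'c, H. Boche, G. Jan{\ss}en, J. N\"otzel, ``Arbitrarily varying and compound classical-quantum channels and a note on quantum zero-error capacities'', arXiv:1209.6325.
\bibitem{bn} H. Boche, J. N\"otzel, ``Positivity, discontinuity, finite resources and nonzero error for arbitrarily varying quantum channels'', arXiv:1401.5360.
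\bibitem{cch} T.S. Cubitt, J. Chen, A.W. Harrow, ``Superactivation of the asymptotic zero-error classical capacity of a quantum channel'', arXiv:0906.2547.
\bibitem{cs} T.S. Cubitt, G. Smith, ``An extreme form of superactivation for quantum zero-error capacities'', arXiv:0912.2737.
\bibitem{dgl} M. Dalai, F. Girardi, L. Lami, ``Zero-error list decoding for classical-quantum channels'', arXiv:2601.09786.
\bibitem{dmr} K.R. Davidson, L.W. Marcoux, H. Radjavi, ``Transitive spaces of operators'', \emph{Integral Equations Operator Theory} 61, 187--210 (2008).
\bibitem{duan} R. Duan, ``Super-activation of zero-error capacity of noisy quantum channels'', arXiv:0906.2527.
\bibitem{dsw} R. Duan, S. Severini, A. Winter, ``Zero-error communication via quantum channels, non-commutative graphs and a quantum Lov\'asz $\theta$ function'', arXiv:1002.2514.
\bibitem{ep} A.J. Engler, A. Prestel, \emph{Valued Fields}, Springer 2005.
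\bibitem{franklin} P. Franklin, ``Analytic transformations of everywhere dense point sets'', \emph{Trans. Amer. Math. Soc.} 27, 91--100 (1925).
\bibitem{khintchine} A. Khintchine, ``\"Uber eine Klasse linearer diophantischer Approximationen'', \emph{Rend. Circ. Mat. Palermo} 50, 170--195 (1926).
\bibitem{sgb} C.E. Shannon, R.G. Gallager, E.R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels I, II'', \emph{Information and Control} 10, 65--103 and 522--552 (1967).
\bibitem{shirokov} M.E. Shirokov, ``On channels with positive quantum zero-error capacity having vanishing $n$-shot capacity'', arXiv:1407.8524.
\bibitem{ss} M.E. Shirokov, T.V. Shulman, ``On superactivation of zero-error capacities and reversibility of a quantum channel'', arXiv:1309.2610.
\bibitem{yu-zhou} N. Yu, L. Zhou, ``When is the Chernoff exponent for quantum operations finite?'', \emph{IEEE Trans. Inf. Theory} 67 (2021).
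\end{thebibliography}
\end{document}
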